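# Analyzing ADMM-Guided Diffusion by Direct Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the convergence theorem for ADMMDiff, the training-free guidance method of Zhang et al. The original analysis tracks an augmented Lagrangian and compares each inexact update with an exact one. We track the objective itself. The prior update supplies a gradient estimate, and the guidance update decreases a model built from that estimate. Two scalar inequalities then give vanishing increments, stationarity and the $o(1/T)$ rate. The proof uses only the quadratic upper bound for smooth functions. It also removes two assumptions: the iterates need not be bounded, and one inner gradient step per iteration suffices. We use the penalty condition of the original proof, and show by example that the condition printed in the original statement does not give convergence.

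## 1. Introduction

Pretrained diffusion models are widely used as priors for conditional generation, with a differentiable loss steering the sample toward the condition. Zhang et al. [1] assign the prior and the loss to separate variables and couple them by the Alternating Direction Method of Multipliers (ADMM). Both subproblems are solved inexactly, the first by a reverse diffusion step and the second by gradient descent. Their main result [1, Theorem 2] is that the iterates become stationary and that the smallest squared increment over $T$ iterations is $o(1/T)$.

Their seven-step proof follows the usual plan for nonconvex ADMM [2, 3, 4]. Optimality in the last block identifies the multiplier with a gradient. This identity controls the dual ascent and bounds the augmented Lagrangian from below. When the last block is inexact, the identity holds only approximately. One must then show that the inner loop converges and carry its error through every later estimate.

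To avoid this, we work with the gradient estimate produced by the *first* block. The last block then only has to decrease its subproblem, and its distance from the exact solution never enters. Neither dual ascent nor a lower bound on the Lagrangian has to be estimated. The complete proof consists of Proposition 1 and Appendices A.1 and A.2.

We prove the theorem in the setting of the appendix of [1], under weaker hypotheses. The statement in the main text of [1] differs from that setting and is false if read literally. Section 4 gives the precise correspondence, and Section 5 gives the counterexamples.

## 2. Preliminary

### 2.1. Smooth Functions

A function $h:\mathbb R^N\to\mathbb R$ is *$M$-smooth* if its gradient is $M$-Lipschitz. Integrating the gradient along a segment gives

$$h(w)\le h(u)+\langle\nabla h(u),w-u\rangle+\tfrac M2\|w-u\|^2. \tag{2.1}$$

For $0<\eta\le 1/M$, the choice $w=u-\eta\nabla h(u)$ yields

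$$h(u-\eta\nabla h(u))\le h(u)-\tfrac\eta2\|\nabla h(u)\|^2. \tag{2.2}$$

Taking $\eta=1/M$, we obtain

$$\|\nabla h(u)\|^2\le 2M\,\big(h(u)-\inf h\big). \tag{2.3}$$

### 2.2. ADMM

For the problem of minimizing $f(x)+g(z)$ subject to $x=z$, the augmented Lagrangian with penalty $\rho>0$ is

$$\mathcal L_\rho(x,z;\nu)=f(x)+g(z)+\langle\nu,x-z\rangle+\tfrac\rho2\|x-z\|^2 .$$

ADMM computes $x_{k+1}$ and then $z_{k+1}$ by minimizing, respectively,

$$\varphi_k:=\mathcal L_\rho(\,\cdot\,,z_k;\nu_k),\qquad \psi_k:=\mathcal L_\rho(x_{k+1},\,\cdot\,;\nu_k).$$

It then sets

$$\nu_{k+1}=\nu_k+\rho(x_{k+1}-z_{k+1}). \tag{2.4}$$

If $f$ and $g$ are $L$-smooth, then $\varphi_k$ and $\psi_k$ are $(\rho+L)$-smooth.

## 3. Conditional Generation by Direct Descent

Let $q_\phi$ be the density of the diffusion model and $c_\theta(\cdot,y)$ the guidance function for a condition $y$. Write

$$f=-\log q_\phi,\qquad g=-\log c_\theta(\cdot,y),\qquad F=f+g .$$

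The problem studied in [1] is

$$\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad x=z. \tag{P}$$

A pair $(x,z)$ is *stationary* if $x=z$ and $\nabla F(z)=0$.

Our analysis replaces the multiplier by the vector

$$v_k:=\rho(z_k-x_{k+1})-\nu_k .$$

The reverse diffusion step receives $z_k-\nu_k/\rho$ and returns $x_{k+1}$, so $v_k/\rho$ is what that step removes from its input.

**Proposition 1.** *Let $f$ be differentiable. Any sequences linked by (2.4) satisfy*

$$\nabla\varphi_k(x_{k+1})=\nabla f(x_{k+1})-v_k, \tag{3.1}$$

$$\psi_k(z)-\psi_k(z_k)=g(z)-g(z_k)+\langle v_k,z-z_k\rangle+\tfrac\rho2\|z-z_k\|^2, \tag{3.2}$$

$$x_{k+2}-z_{k+1}=(z_{k+1}-z_k)-\tfrac1\rho(v_{k+1}-v_k). \tag{3.3}$$

*Proof.* For (3.1), differentiate $\varphi_k$. For (3.2), expand the square in $\psi_k$ around $z_k$. For (3.3), rewrite (2.4) as $\nu_{k+1}=-v_k-\rho(z_{k+1}-z_k)$ and substitute this into the definition of $v_{k+1}$. ∎

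*Remarks.* By (3.1), $v_k$ estimates the gradient of $f$ at $x_{k+1}$. By (3.2), the guidance subproblem is a proximal gradient model of $F$ at $z_k$, with $v_k$ in place of $\nabla f(z_k)$. Identity (3.3) controls the distance between these two points.

## 4. Algorithm and Theoretical Analysis

Algorithm 1 is the iteration analyzed in [1, Appendix A]. As in that appendix, the index runs forward ($k=T-t$ for diffusion time $t$), and a run of length $T$ is an initial segment of one infinite sequence.

> **Algorithm 1: Inexact ADMM for guided diffusion [1]**
>
> **Input:** any $x_0,z_0,\nu_0\in\mathbb R^N$, penalty $\rho$, step size $\eta$, integers $K_k\ge0$.
>
> For $k=0,1,2,\dots$:
>
> 1. *Prior update.* Obtain $x_{k+1}$ with $\varphi_k(x_{k+1})\le\inf\varphi_k+\delta_k$.
> 2. *Guidance update.* Starting from $z_k$, take $K_k+1$ gradient steps of size $\eta$ on $\psi_k$. Call the result $z_{k+1}$.
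> 3. *Dual update.* Set $\nu_{k+1}=\nu_k+\rho(x_{k+1}-z_{k+1})$.

**Relation to the original statement.** Four points fix the meaning of [1, Theorem 2].

1. *The penalty.* In [1], $\rho$ denotes both the penalty and its reciprocal, the proximal step size. The printed condition is $\rho\le1/(6L)$, whereas the proof uses a penalty $\rho>6L$. Here $\rho$ is always the penalty, and we assume $\rho\ge 6L$, that is, $1/\rho\le 1/(6L)$.

2. *The errors.* The number $\delta_k$ bounds the suboptimality of the reverse diffusion step, and its summability is a hypothesis in both papers. In [1] it is measured for the true density $p$, with $|\log p-\log q_\phi|\le\delta/2$ and $\delta_k\ge\delta$. Passing from $p$ to $q_\phi$ at most doubles $\delta_k$, so their hypothesis implies ours.

3. *The guidance.* The sampler of [1] evaluates the guidance at a Tweedie estimate. Its convergence analysis concerns gradient descent on $\psi_k$ with the fixed function $g$, and so does ours.

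4. *The lower bound.* Step 4 of the original proof assumes $\inf F>-\infty$. We state this explicitly. Proposition 2 shows that it is automatic when the posterior is normalizable.

**Sufficient decrease.** We follow three scalars: the step length, the error of the gradient estimate, and the size of the first inner gradient. They are

$$d_k=\|z_{k+1}-z_k\|,\qquad e_k=\|v_k-\nabla f(z_k)\|,\qquad r_k=\|v_k+\nabla g(z_k)\| .$$

We also put $\varepsilon_k=\sqrt{2(\rho+L)\delta_k}$.

**Theorem 1.** *Let $f$ and $g$ be $L$-smooth with $L>0$, let $\rho\ge6L$, and let $0<\eta\le1/(\rho+L)$. Then for every $k\ge0$, Algorithm 1 satisfies*

$$F(z_{k+1})+\tfrac{5L}2d_k^2+\tfrac\eta2r_k^2\le F(z_k)+e_kd_k, \tag{4.1}$$

$$5e_{k+1}\le e_k+7Ld_k+6\varepsilon_{k+1}. \tag{4.2}$$

*Remarks.* The proof is in Appendix A.1. By (4.2), the $\ell^2$ norm of $(e_k)$ is at most $\frac74L$ times that of $(d_k)$, plus a constant. Since $\frac74<\frac52$, the decrease in (4.1) absorbs the error after summation.

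**Convergence analysis.** Carrying out this summation gives the main result.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, assume that $\inf F>-\infty$ and $\sum_k\delta_k<\infty$. Then, for any integers $K_k\ge0$, the sequence*

$$m_k:=\|z_{k+1}-z_k\|^2+\|x_{k+1}-x_k\|^2+\|x_k-z_k\|^2+\|\nabla F(z_k)\|^2+\|\nu_k-\nabla g(z_k)\|^2$$

*is summable. In particular,*

$$\lim_{k\to\infty}m_k=0,\qquad \min_{0\le k<T}m_k=o\!\left(\frac1T\right),$$

*and every cluster point of $(x_k,z_k)$ is a stationary point of (P).*

*Remarks.* The proof is in Appendix A.2. The first two terms of $m_k$ give the limits and the rate asserted in [1, Theorem 2]. The other three give the same rate for feasibility and stationarity.

The proof in [1] also assumes $z_k\in[0,1]^N$. Whenever $(z_k)$ is bounded, Theorem 2 and compactness show that the distance from $(x_k,z_k)$ to the stationary set tends to zero. If the stationary point is unique, the whole sequence therefore converges to it. In general it need not converge (Example 2).

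The table shows what replaces each part of the original proof.

| In [1, Appendix A] | Here |
|---|---|
| Linear convergence of the inner loop, with bounded iterates and $\sum_k2^{-K_k}<\infty$ | The decrease (2.2), with neither assumption |
| Distances to the exact solutions of both subproblems | Inequality (2.3), for the first block only |
| Control of dual ascent and blockwise descent of $\mathcal L_\rho$ | Inequalities (4.1) and (4.2) |
| Lower bound on $\mathcal L_\rho$ along the iterates | Not needed |
| A separate proposition on fixed points | The triangle inequality |
| Weighted averages and the Robbins–Siegmund theorem | The tail of a convergent series |

The next observation is not used in the proof of Theorem 2.

**Proposition 2.** *If $\int q_\phi(z)c_\theta(z,y)\,dz<\infty$, then the hypothesis $\inf F>-\infty$ can be omitted from Theorem 2, and $(z_k)$ is bounded.*

## 5. Examples

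Two examples show why the original statement must be read as in Section 4. In both, $N=L=1$, $g(z)=z^2/2$, $\eta=1/(\rho+1)$, $K_k=k$ and $\nu_0=0$. The points $x_0,z_0$ are arbitrary.

For $0<a\le1$, let $f$ be the even $C^1$ function with $f''=-a$ for $|x|<13$ and $f''=1$ for $|x|>13$, normalized so that $e^{-f}$ is a density. Then $f$ and $g$ are $1$-smooth and bounded below. Any choice of $x_1$ gives a finite $\delta_0$.

One inner step minimizes $\psi_k$ exactly, so

$$z_{k+1}=\nu_{k+1}=\frac{\nu_k+\rho x_{k+1}}{1+\rho}. \tag{5.1}$$

### 5.1. A Small Penalty

**Example 1.** Take $\rho=1/6$, which satisfies the printed condition $\rho\le1/(6L)$, and $a=4/39$. Since $a<\rho$, each $\varphi_k$ is strongly convex. Choose $x_1=7$, so that $z_1=\nu_1=1$. Whenever $z_k=\nu_k=\pm1$,

$$\varphi_k'(-13z_k)=\left(\tfrac43+1-\tfrac73\right)z_k=0 .$$

Thus the exact prior update is $x_{k+1}=-13z_k$, and (5.1) gives $z_{k+1}=-z_k$. For all $k\ge1$ we have $\delta_k=0$ but $|z_{k+1}-z_k|=2$.

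### 5.2. A Continuum of Cluster Points

**Example 2.** Take $\rho=6$, $a=1$ and $x_1=0$. For $k\ge1$, set

$$z_k=\nu_k=\sin^2(\log k),\qquad x_{k+1}=z_k+\tfrac76(z_{k+1}-z_k).$$

These sequences satisfy (5.1). The function $\varphi_k$ is convex and $7$-smooth, and $\varphi_k'(z_k)=0$. Since $|z_{k+1}-z_k|\le1/k$, inequality (2.1) allows $\delta_k=5/k^2$.

All hypotheses of Theorem 2 hold, as do $z_k\in[0,1]$ for $k\ge1$ and $\sum_k2^{-K_k}<\infty$. Yet every point of $[0,1]$ is a cluster point of $(z_k)$.

## 6. Related Works

### 6.1. Nonconvex ADMM

The augmented Lagrangian analysis was developed by Hong, Luo and Razaviyayn [2], Li and Pong [3], and Wang, Yin and Zeng [4]. Inexact variants appear in [4, 5, 6]. Themelis and Patrinos [7] give a concise analysis through the Douglas–Rachford envelope. It allows a nonsmooth term and any $\rho>2L$, but it concerns exact subproblem solutions and so does not yield the theorem of [1]. The recent analysis of Mei et al. [8] also assumes exact solutions.

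Lin et al. [9] treat a nonsmooth last block, using a Lyapunov function built from the augmented Lagrangian. Liu, Nakamura and Duan [10] adapt the method of [1] to motion planning and allow time-dependent objectives. Their finite-horizon bound assumes bounded iterates and a dual-residual condition, and it contains the accumulated errors of both blocks. We know of no earlier proof of the theorem of [1] that avoids estimating the accuracy of the last block.

### 6.2. Gradient Methods with Errors

The idea closest to ours is that a Douglas–Rachford step with one smooth term contains a forward–backward step. It is due to Patrinos, Stella and Bemporad [11]; see also [7, (3.1)]. Identity (3.2) is a relative of this observation. The vector $-v_k$ is the familiar intermediate multiplier of ADMM, used for example in [9, (2.7)]. The reflected point $2z_{k+1}-z_k$ implicit in (3.3) appears in Malitsky's reflected gradient method [12].

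Descent with inexact gradients is classical [13]. Closing two coupled inequalities in a sequence norm is a small-gain argument, as used in optimization in [14]. The passage from summability to a little-$o$ rate is standard [15]. Our contribution is the reduction of Algorithm 1 to (4.1) and (4.2).

## 7. Conclusion and Future Work

In this paper, we derived the convergence theorem for ADMMDiff from a descent inequality for the objective and a recursion for the gradient error. The result holds for any positive number of inner steps and needs no bound on the iterates. As in [1], summability of the prior errors remains a hypothesis. Verifying it for a concrete diffusion sampler, and including the time-dependent Tweedie estimate, are natural next steps.

## Appendix A. Theoretical Analysis

### A.1. Proof of Theorem 1

**Step 1: descent.** By (3.2), $\|\nabla\psi_k(z_k)\|=r_k$. By (2.2), the first inner step lowers $\psi_k$ by at least $\frac\eta2r_k^2$, and later steps do not raise it. Hence (3.2) gives

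$$g(z_{k+1})+\tfrac\rho2d_k^2+\tfrac\eta2r_k^2\le g(z_k)-\langle v_k,z_{k+1}-z_k\rangle .$$

By (2.1),

$$f(z_{k+1})-\tfrac L2d_k^2\le f(z_k)+\langle\nabla f(z_k),z_{k+1}-z_k\rangle .$$

Adding these, and using Cauchy–Schwarz and $\rho-L\ge5L$, proves (4.1).

**Step 2: gradient error.** By (3.1) and (2.3), $\|v_{k+1}-\nabla f(x_{k+2})\|\le\varepsilon_{k+1}$. Therefore

$$e_{k+1}\le L\|x_{k+2}-z_{k+1}\|+\varepsilon_{k+1}.$$

Since $\|v_{k+1}-v_k\|\le e_{k+1}+Ld_k+e_k$ and $\rho\ge6L$, identity (3.3) gives

$$6L\|x_{k+2}-z_{k+1}\|\le7Ld_k+e_k+e_{k+1}. \tag{A.1}$$

The last two inequalities prove (4.2). ∎

### A.2. Proof of Theorem 2

**Step 1: summation.** Fix $n\ge1$. Let $D,E,R$ be the Euclidean norms of $(d_k)_{k<n}$, $(e_k)_{k<n}$ and $(r_k)_{k<n}$. The triangle inequality in $\mathbb R^n$, applied to (4.2), gives

$$5E\le E+7LD+B,\qquad B:=5e_0+6\Big(\sum_{k\ge1}\varepsilon_k^2\Big)^{1/2}<\infty. \tag{A.2}$$

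Thus

$$\sum_{k<n}e_kd_k\le ED\le\frac{7L}4D^2+\frac B4D\le2LD^2+\frac{B^2}{16L}.$$

Summing (4.1) over $k<n$ now yields

$$F(z_n)+\frac L2D^2+\frac\eta2R^2\le F(z_0)+\frac{B^2}{16L}. \tag{A.3}$$

Since $F$ is bounded below and $B$ does not depend on $n$, the sequences $(d_k)$ and $(r_k)$ are square-summable. By (A.2), so is $(e_k)$.

**Step 2: conclusion.** By (A.1), $(x_{k+1}-z_k)$ is square-summable. Subtracting $z_{k+1}-z_k$ shows the same for $(x_k-z_k)$, and hence for $(x_{k+1}-x_k)$. Moreover,

$$\|\nabla F(z_k)\|\le e_k+r_k,\qquad \|\nu_k-\nabla g(z_k)\|\le\rho\|x_{k+1}-z_k\|+r_k .$$

Therefore $\sum_km_k<\infty$. In particular $m_k\to0$, so every cluster point is stationary by continuity of $\nabla F$. Finally,

$$\frac T2\min_{0\le k<T}m_k\le\sum_{k\ge\lfloor T/2\rfloor}m_k\longrightarrow0 .$$

This proves the rate. ∎

### A.3. Proof of Proposition 2

The function $F$ is $2L$-smooth. By (2.1), $F(z+u)\le F(z)+L$ whenever $\|u\|\le1$ and $\langle\nabla F(z),u\rangle\le0$. Writing $\omega$ for the volume of the unit ball, we obtain

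$$\frac\omega2\,e^{-F(z)-L}\le\int_{\|w-z\|\le1}e^{-F(w)}\,dw .$$

Since $e^{-F}=q_\phi\,c_\theta(\cdot,y)$ is integrable, the right side tends to zero as $\|z\|\to\infty$. Hence $F(z)\to\infty$, and the continuous function $F$ is bounded below. By (A.3), all $z_n$ lie in one sublevel set of $F$, which is bounded. ∎
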